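# Optimal Data Ordering for Stochastic Gradient Tracking over Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which order networked agents should read their local samples when they run the gradient tracking method SAB–TV over time-varying directed graphs. On a single machine, random reshuffling lowers the steady-state mean-square error from order $\alpha$ to order $\alpha^2$, where $\alpha$ is the step-size. Over independent and identically distributed networks, we prove that the best error attainable by any order independent of the realized graphs scales as $\alpha^2$, $\alpha^{4/3}$ or $\alpha$, and we determine which case holds. In the last two cases, no order that reads every sample once per epoch improves on $\alpha$. The exponent $4/3$ is attained by repeating each sample about $\alpha^{-1/3}$ times in a row. When the agents are statistically alike and the exponent is one, this rule also has the optimal leading constant for mean estimation from orthonormal samples.

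**Index Terms:** stochastic optimization, gradient tracking, random reshuffling, time-varying directed graphs, lower bounds.

## I. Introduction

Devices that learn together over a wireless network usually hold finite data sets and pass over them many times. Their links may be one-way and may change at every round. A device has little control over these links, but it is free to decide which sample to read next. This paper determines how much that freedom is worth.

On a single machine it is worth a great deal. For strongly convex costs, sampling with replacement leaves a mean-square error of order $\alpha$, whereas random reshuffling leaves $O(\alpha^2)$ [2], [3]. Permutations adapted to the data improve the dependence on the sample size [4], and lower bounds are known for arbitrary permutations [5]. The advantage of reshuffling extends to static networks with doubly stochastic weights [6], [7].

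For directed graphs, the $AB$/Push-Pull method [8], [9] mixes decisions with row-stochastic weights and gradient estimates with column-stochastic weights. Nguyen, Nguyen and Nedić [1] analyze its stochastic version over time-varying graphs, called SAB–TV, and test it on finite local data sets sampled uniformly. Their descent estimate contains the factor $\phi_{k+1}^{\mathsf T}\pi_k$, built from stochastic vectors associated with the two weight sequences. Stochastic Push-Pull has linear speedup on static graphs [10].

The closest work is that of Wang, He, Alghunaim and Yuan [11]. They show that a periodic network gives unequal weights to successive gradients, which inflates the effect of conditionally unbiased noise by a factor independent of $\alpha$. We use their weights and their corrected average, extended to nonperiodic networks. The noise model of [1], [10], [11] excludes sampling without replacement. To our knowledge, the choice of order has not been studied for this method.

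**Contribution.** We find the optimal exponent of $\alpha$ for every independent and identically distributed (i.i.d.) network that satisfies the assumptions of [1]. Some order improves on the exponent one exactly when the partial sums of $\phi_{k+1}^{\mathsf T}\pi_k$ have bounded variance. When the law of the network is invariant under relabeling the agents, the result reads as follows.

| Doubly stochastic weights | Best order reading each sample once per epoch | Best order |
|---|---|---|
| The decision weights $A_k$ | $\Theta(\alpha^2)$ | $\Theta(\alpha^2)$ |
| Only the tracking weights $B_k$ | $\Theta(\alpha)$ | $\Theta(\alpha^{4/3})$ |
| Neither | $\Theta(\alpha)$ | $\Theta(\alpha)$ |

The upper bounds hold for all smooth costs with a strongly convex average. The lower bounds already hold for mean estimation, even if the orders are coordinated and designed with full knowledge of the data and of the law of the network. The optimal rule repeats samples. Under the name *data echoing*, repetition has been used to compensate for slow input pipelines [12]. Here it improves accuracy, because each change of sample lets the network inject noise.

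**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $P=I-\mathbf 1\mathbf 1^{\mathsf T}/n$. Points of $\mathbb R^p$ are rows, and bold letters denote $n\times p$ matrices with one row per agent. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. We set $A_{l:k}=A_{l-1}\cdots A_k$ and $A_{k:k}=I$, and likewise for $B$.

The constants $c,C>0$ and $\lambda\in(0,1)$ may change from line to line. They may depend on the problem, the initial point and the law of the network. They never depend on the step-size, the time, the order or the realized graphs.

## II. Stochastic $AB$/Push-Pull with Ordered Data

### A. Problem Formulation

There are $n\ge2$ agents with $m\ge2$ samples each. They seek the minimizer $x^*$ of
$$f=\frac1n\sum_{i=1}^n f_i,\qquad f_i=\frac1m\sum_{j=1}^m f_{ij}.$$

**Assumption 1.** Every $f_{ij}:\mathbb R^p\to\mathbb R$ has an $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex.

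**Assumption 2.** Every $A_k$ is row-stochastic and every $B_k$ is column-stochastic. These matrices have positive diagonals and strongly connected graphs, and their positive entries are at least $a>0$.

**Assumption 3.** The pairs $(A_k,B_k)$, $k\ge0$, are i.i.d.

The two matrices in a pair may be dependent. The network is *exchangeable* if the law of $(A_0,B_0)$ is invariant under relabeling the agents. *Mean estimation* is the problem with $f_{ij}(x)=\frac12\|x-\xi_{ij}\|^2$ for given samples $\xi_{ij}\in\mathbb R^p$.

### B. The Algorithm and Its Orders

An *order* is any deterministic or random array $\sigma=(\sigma_k^i)$ with entries in $[m]$ that is independent of the matrix sequence. Agent $i$ computes $g_k^i=\nabla f_{i,\sigma_k^i}(x_k^i)$ at time $k$. From a fixed $\mathbf x_0$ and $\mathbf y_0=\mathbf g_0$, SAB–TV iterates
$$\mathbf x_{k+1}=A_k\mathbf x_k-\alpha\mathbf y_k,\qquad \mathbf y_{k+1}=B_k\mathbf y_k+\mathbf g_{k+1}-\mathbf g_k.\tag{1}$$
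With $\mathbf z_k=\mathbf x_k-\mathbf 1x^*$, the steady-state error is
$$\mathcal E=\mathcal E(\alpha,\sigma)=\limsup_{k\to\infty}\frac1n\mathbb E\|\mathbf z_k\|^2.$$

A *permutation order* makes each agent read each sample once in every interval $[rm,(r+1)m)$. Examples are cyclic passes, shuffling once and random reshuffling. Our upper bounds use the following rule, which is random reshuffling when $W=1$.

> **Algorithm 1: Echoed reshuffling, $\mathrm{ER}(W)$.**
> Time is divided into epochs of $mW$ iterations. In each epoch, every agent:
> 1. draws a uniform permutation $(j_1,\dots,j_m)$ of $[m]$, independently of everything else;
> 2. for $s=1,\dots,m$, performs a run of $W$ iterations of (1) with sample $j_s$.

## III. Convergence Analysis

Under Assumption 2, a product of $n-1$ consecutive matrices from either sequence has all entries at least $a^{n-1}$. The standard contraction argument for positive stochastic matrices gives stochastic vectors $\phi_k\ge a^{n-1}\mathbf 1$ with $\phi_{k+1}^{\mathsf T}A_k=\phi_k^{\mathsf T}$ and
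$$\|A_{l:k}-\mathbf 1\phi_k^{\mathsf T}\|\le C\lambda^{l-k},\qquad \|B_{l:k}P\|\le C\lambda^{l-k}.\tag{2}$$
As in [1], let $\pi_k=B_{k:0}\mathbf 1/n$. Define
$$\eta_k=\phi_{k+1}^{\mathsf T}\pi_k,\qquad \chi_k^{\mathsf T}=\sum_{l\ge k}\phi_{l+1}^{\mathsf T}B_{l:k}P,\qquad w_k=\phi_{k+1}+(B_k-I)^{\mathsf T}\chi_{k+1}.$$
Then $\eta_k\in[a^{n-1},1]$, the vectors $\chi_k$ and $w_k$ are bounded, and
$$\chi_k=P(\phi_{k+1}+B_k^{\mathsf T}\chi_{k+1}).\tag{3}$$

Let $G_{ij}(z)=\nabla f_{ij}(x^*+z)-\nabla f_i(x^*)$, and let $\tilde{\mathbf g}_k$ have rows $G_{i,\sigma_k^i}(z_k^i)$. Set
$$\mathbf e_k=\mathbf y_k-\tilde{\mathbf g}_k,\qquad \nu_k=\phi_k^{\mathsf T}\mathbf z_k-\alpha\chi_k^{\mathsf T}\mathbf e_k.$$
The first proposition shows that $w_k^i$ is the total weight given to the gradient that agent $i$ computes at time $k$. For periodic networks, part (c) is equation (40) of [11], up to centering.

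**Proposition 1.** Let Assumptions 1 and 2 hold, and put $\bar w_k=\mathbf 1^{\mathsf T}w_k/n$.

(a) We have $w_k=\bar w_k\mathbf 1+\chi_k-\chi_{k+1}$. Moreover, $|\sum_{k\in\mathcal I}(w_k^i-\eta_k)|\le C$ for every agent $i$ and every interval $\mathcal I$.

(b) Changing the matrices from time $l>k$ onward changes $w_k$ by at most $C\lambda^{l-k}$.

(c) We have $\nu_{k+1}=\nu_k-\alpha w_k^{\mathsf T}\tilde{\mathbf g}_k$.

*Proof.* By (3), $Pw_k=\chi_k-\chi_{k+1}$, which is the identity in (a). Taking its inner product with $\pi_k$ and using the definition of $w_k$ gives
$$\bar w_k=\eta_k+\chi_{k+1}^{\mathsf T}\pi_{k+1}-\chi_k^{\mathsf T}\pi_k.$$
The sum in (a) therefore telescopes.

For (b), the change moves $\phi_t$ by at most $C\lambda^{l-t}$ for $t\le l$, by (2). It thus moves the series for $\chi_k$ by at most $C(l-k+1)\lambda^{l-k}$. Enlarging $\lambda$ proves the claim.

For (c), the recursion (1) and $\nabla f(x^*)=0$ give
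$$\mathbf 1^{\mathsf T}\mathbf e_k=0,\qquad \mathbf e_{k+1}=B_k\mathbf e_k+(B_k-I)\tilde{\mathbf g}_k.\tag{4}$$
Hence
$$\nu_{k+1}=\phi_k^{\mathsf T}\mathbf z_k-\alpha(\phi_{k+1}+B_k^{\mathsf T}\chi_{k+1})^{\mathsf T}\mathbf e_k-\alpha w_k^{\mathsf T}\tilde{\mathbf g}_k,$$
and (3) applies because $P\mathbf e_k=\mathbf e_k$. ∎

The next bound does not need Assumption 3.

**Proposition 2.** Let Assumptions 1 and 2 hold. Suppose that numbers $\bar\eta$ and $V$ satisfy
$$\mathbb E\Big(\sum_{k=sW}^{(s+1)W-1}(w_k^i-\bar\eta)\Big)^2\le V\qquad\text{for all } i,s.$$
If $\alpha W\le c$, then $\mathrm{ER}(W)$ satisfies
$$\mathbb E\|\mathbf z_k\|^2\le C\Big(e^{-c\alpha k}+\frac{\alpha V}{W}+\alpha^2W^2\Big).$$

*Proof.* Fix the matrices. Write $|\cdot|_2$ for the $L^2$ norm over the order, and let $X_k=1+\max_{t\le k}|\mathbf z_t|_2$.

*Estimates valid for every order.* By (2) and (4), the norms $|\tilde{\mathbf g}_k|_2$, $|\mathbf e_k|_2$ and $|\mathbf y_k|_2$ are at most $CX_k$. Also,
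$$\mathbf z_k-\mathbf 1\phi_k^{\mathsf T}\mathbf z_k=(A_{k:0}-\mathbf 1\phi_0^{\mathsf T})\mathbf z_0-\alpha\sum_{t<k}(A_{k:t+1}-\mathbf 1\phi_{t+1}^{\mathsf T})\mathbf y_t.$$
It follows that
$$|\mathbf z_k-\mathbf 1\nu_k|_2\le C(\lambda^k+\alpha X_k),\qquad |\nu_{k+1}-\nu_k|_2\le C\alpha X_k.\tag{5}$$
Divide time into blocks $\mathcal I_r=[rH,(r+1)H)$, and put $F_r(z)=\sum_{k\in\mathcal I_r}\sum_i w_k^iG_{i,\sigma_k^i}(z)$. Proposition 1(c), smoothness and (5) give
$$\big|\nu_{(r+1)H}-\nu_{rH}+\alpha F_r(\nu_{rH})\big|_2\le C\alpha H\big(\lambda^{rH}+\alpha HX_{(r+1)H}\big).\tag{6}$$

*One block of $\mathrm{ER}(W)$.* Let a block consist of $N$ epochs, so that $H=NmW$. Then $F_r$ is independent of $\nu_{rH}$. By Proposition 1(a), its mean is
$$\bar F_r(z)=n\Big(\sum_{k\in\mathcal I_r}\eta_k\Big)\nabla f(x^*+z)+O(\|z\|),$$
where the implied constant does not depend on $H$. Fix $N$ large enough. For small $\alpha H$, strong convexity gives $\|z-\alpha\bar F_r(z)\|\le(1-c\alpha H)\|z\|$.

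Within an epoch, let $b_s^i$ be the sum of $w_k^i$ over run $s$, and let $\bar b^i$ be the average of $b_1^i,\dots,b_m^i$. In that epoch, agent $i$ contributes $\sum_s(b_s^i-\bar b^i)G_{i,j_s}(z)$ to $F_r(z)-\bar F_r(z)$. Let $\Xi_r$ be the sum of $(b_s^i-\bar b^i)^2$ over all agents and runs of the block. Then
$$\|F_r(z)-\bar F_r(z)\|^2\le C\Xi_r(1+\|z\|^2),\qquad \Xi_r\le CH^2.$$
Put $U_r=|\nu_{rH}|_2^2$. Applying Young's inequality to (6), with parameter a small multiple of $\alpha H$, we obtain
$$U_{r+1}\le(1-c\alpha H)U_r+C\alpha^2\Xi_r+C\alpha H\big(\lambda^{2rH}+\alpha^2H^2X_{(r+1)H}^2\big).\tag{7}$$

*Conclusion.* If $K$ is a multiple of $H$, then (7) gives $\max_{rH\le K}U_r\le C+C\alpha^2H^2X_K^2$. With (5), this yields $X_K\le C+C\alpha HX_K$. Thus $X_K\le C$ for small $\alpha H$.

Now average (7) over the matrices. Since an average minimizes the sum of squared deviations, $\mathbb E\,\Xi_r\le CV$. Iterating (7), and using (5) between the ends of blocks, proves the result. ∎

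Under Assumption 3, the sequence $(\phi_k,\chi_k,w_k)$ is stationary. Its $k$th term is measurable with respect to the $\sigma$-algebra $\mathcal G_k$ generated by the matrices at times $k,k+1,\dots$. Define
$$v_i(W)=\frac1W\operatorname{Var}\sum_{k<W}w_k^i,\qquad v=\lim_{W\to\infty}\frac1W\operatorname{Var}\sum_{k<W}\phi_{k+1}^{\mathsf T}\pi_k.$$
Part (b) below bounds the noise injected by the network through a test on windows of fixed length.

**Proposition 3.** Let Assumptions 2 and 3 hold, and put $d=2n-2$.

(a) We have $\mathbb Ew_k=\bar\eta\mathbf 1$ for some $\bar\eta>0$. The limit $v$ exists, and $|v_i(W)-v|\le C/W$.

(b) There are real $n\times n$ matrices $Q_{-d},\dots,Q_d$ such that every finitely supported deterministic sequence $u_k\in\mathbb R^n$ satisfies
$$\operatorname{Var}\sum_{k\ge0}w_k^{\mathsf T}u_k\ \ge\ c\sum_{k\ge d}\Big\|\sum_{|t|\le d}Q_tu_{k+t}\Big\|^2.\tag{8}$$
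Moreover, $\sum_t[Q_t]_{ii}$ equals a positive constant times $v$, and $[Q_0]_{ii}>0$ whenever $v_i(1)>0$.

*Proof.* The claim about the mean follows from Proposition 1(a) and stationarity. Let $\tilde w_k=w_k-\bar\eta\mathbf 1$. Put $R(l)=\mathbb E[\tilde w_0\tilde w_l^{\mathsf T}]$ and $R(-l)=R(l)^{\mathsf T}$ for $l\ge0$. Proposition 1(b) and independence give $\|R(l)\|\le C\lambda^{|l|}$. Therefore
$$Wv_i(W)=\sum_{|l|<W}(W-|l|)R_{ii}(l)=W\sum_lR_{ii}(l)+O(1).$$
By Proposition 1(a), $\sum_lR_{ii}(l)=v$ for every $i$. This proves (a).

For (b), consider $h_k=(\phi_k-\mathbb E\phi_k,\ \chi_k-\mathbb E\chi_k)$, which lies in the $d$-dimensional space $\mathbf 1^\perp\times\mathbf 1^\perp$. Let $\bar A=\mathbb EA_0$ and $\bar B=\mathbb EB_0$. Independence and (3) give
$$\mathbb E[h_k\mid\mathcal G_{k+1}]=Mh_{k+1},\qquad \mathbb E[\tilde w_k\mid\mathcal G_{k+1}]=Jh_{k+1},$$
where
$$M(\varphi,\chi)=(\bar A^{\mathsf T}\varphi,\ \varphi+P\bar B^{\mathsf T}\chi),\qquad J(\varphi,\chi)=\varphi+(\bar B-I)^{\mathsf T}\chi.$$
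Consequently, $R(l)=JM^{l-1}\mathbb E[h_0\tilde w_0^{\mathsf T}]$ for $l\ge1$.

The map $M$ is block triangular, and its eigenvalues are the non-Perron eigenvalues of the primitive matrices $\bar A$ and $\bar B$. Hence $\Delta(\omega)=\det(I-\omega M)$ has no zero on $|\omega|=1$. On this circle, the spectral density $S(\omega)=\sum_lR(l)\omega^l$ is bounded and positive semidefinite. Its part with $l\ge1$ is
$$\omega J(I-\omega M)^{-1}\mathbb E[h_0\tilde w_0^{\mathsf T}].$$
By the adjugate formula, $Q(\omega)=\Delta(\omega)\Delta(1/\omega)S(\omega)$ has the form $\sum_{|t|\le d}Q_t\omega^t$.

Put $\hat u(\omega)=\sum_ku_k\omega^{-k}$. The variance in (8) is the average of $\hat u^*S\hat u$ over the circle, and
$$\hat u^*S\hat u\ge c\|S\hat u\|^2\ge c\|Q\hat u\|^2.$$
Parseval's identity gives (8). Finally, $\sum_t[Q_t]_{ii}=\Delta(1)^2v$, and $[Q_0]_{ii}$ is the average of $|\Delta|^2S_{ii}$, which is at least $c\,v_i(1)$. ∎

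**Definition.** An i.i.d. network is

- *uniform* if $w_0$ is almost surely constant;
- *compensated* if it is not uniform and $v=0$;
- *fluctuating* if $v>0$.

By Propositions 1(a) and 3(a), $v=0$ exactly when the partial sums of $\phi_{k+1}^{\mathsf T}\pi_k$ have bounded variance. Below, "doubly stochastic" means doubly stochastic almost surely.

**Proposition 4.** Let Assumptions 2 and 3 hold.

(a) If the network is static, or $A_0$ is doubly stochastic, then it is uniform. In a uniform network, the matrices $A_k$ almost surely share a deterministic left Perron vector.

(b) If $B_0$ is doubly stochastic, then $v=0$.

(c) If the network is exchangeable, then $\bar\eta=1/n$, $S_{ii}\ge v$ on the unit circle, and
$$v=\frac{\beta\,\mathbb E\|\chi_0\|^2}{n(n-1)},\qquad \beta=\operatorname{Var}([B_0\mathbf 1]_1).\tag{9}$$
Such a network is uniform if $A_0$ is doubly stochastic, compensated if only $B_0$ is, and fluctuating if neither is.

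*Proof.* (a) The static case is immediate. If $A_0$ is doubly stochastic, then $\phi_k=w_k=\mathbf 1/n$ and $\chi_k=0$.

In a uniform network, $\chi_k-\chi_{k+1}=Pw_k=0$. By Kolmogorov's zero–one law, $\chi_k$ equals a constant $\chi$. The two sides of $\phi_{k+1}=\bar\eta\mathbf 1+(I-B_k)^{\mathsf T}\chi$ are independent, so both are constant.

(b) Here $\pi_k=\mathbf 1/n$, so $\eta_k=1/n$.

(c) Symmetry gives $\bar B\mathbf 1=\mathbf 1$. Thus
$$\bar w_k-\tfrac1n=\tfrac1n\chi_{k+1}^{\mathsf T}(B_k\mathbf 1-\mathbf 1)$$
has mean zero given $\mathcal G_{k+1}$. These variables are therefore uncorrelated, and Proposition 1(a) gives $v=\operatorname{Var}\bar w_0$. Formula (9) follows from $\mathbb E[\chi_0\chi_0^{\mathsf T}]=\mathbb E\|\chi_0\|^2P/(n-1)$. We also have
$$nS_{ii}=\operatorname{tr}S\ge\mathbf 1^{\mathsf T}S\mathbf 1/n=nv.$$

Suppose that $A_0$ is not doubly stochastic. By symmetry, a deterministic $\phi_k$ would equal $\mathbf 1/n$, so (a) shows that the network is not uniform. Moreover, $\chi_0$ is not almost surely zero, since (3) would then force $\phi_k=\mathbf 1/n$. By (9), $v=0$ exactly when $B_0$ is doubly stochastic. ∎

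### A. Composite Relation

For mean estimation, put $\bar\xi_i=\frac1m\sum_j\xi_{ij}$ and $\varepsilon_k^i=\bar\xi_i-\xi_{i,\sigma_k^i}$, so that $\tilde{\mathbf g}_k=\mathbf z_k+\boldsymbol\varepsilon_k$. With $\rho=1-\alpha n\bar\eta$, define
$$\zeta_K=\alpha\sum_{k<K}\rho^{K-1-k}w_k^{\mathsf T}\boldsymbol\varepsilon_k,\qquad \bar\zeta_K=\alpha\bar\eta\sum_{k<K}\rho^{K-1-k}\mathbf 1^{\mathsf T}\boldsymbol\varepsilon_k.$$
Since $\bar\zeta_K=\mathbb E[\zeta_K\mid\sigma]$,
$$\mathbb E\|\zeta_K\|^2=\mathbb E\|\bar\zeta_K\|^2+\mathbb E\|\zeta_K-\bar\zeta_K\|^2.\tag{10}$$
The first term is the error that the order would cause in a centralized method. The second is caused by the network. Let $\mathcal L=\limsup_K\mathbb E\|\zeta_K\|^2$.

**Proposition 5.** Consider mean estimation under Assumptions 2 and 3. For $\alpha\le c$ and every order,
$$\big|\sqrt{\mathcal E}-\sqrt{\mathcal L}\big|\le C\alpha+C\sqrt{\alpha\mathcal E}.$$

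*Proof.* First fix both the order and the matrices, and let $H$ be a large constant. Then $F_r(z)=\kappa_rz+O(H)$, with $cH\le\kappa_r\le CH$ by Proposition 1(a). Hence (6) gives
$$\|\nu_{(r+1)H}\|\le(1-c\alpha H)\|\nu_{rH}\|+C\alpha H+C\alpha^2H^2X_{(r+1)H}.$$
As before, this and (5) imply $X_K\le C+C\alpha HX_K$. The iterates are therefore bounded by a deterministic constant, and $\|z_k^i-\nu_k\|\le C(\alpha+\lambda^k)$.

Put $\theta_k=\mathbf 1^{\mathsf T}\tilde w_k$. Proposition 1(c) becomes
$$\nu_{k+1}=\rho\nu_k-\alpha w_k^{\mathsf T}\boldsymbol\varepsilon_k-\alpha\theta_kz_k^1+O(\alpha^2+\alpha\lambda^k).$$
For all large $K$, it follows that
$$z_K^i=-\zeta_K-\alpha\sum_{k<K}\rho^{K-1-k}\theta_kz_k^1+O(\alpha).\tag{11}$$

Let $k<l$. The vectors $z_k^1$ and $z_l^1$ are functions of the order and of the matrices before time $l$. By Proposition 1(b), the same holds for $\theta_k$ up to an error $C\lambda^{l-k}$. The variable $\theta_l$ is centered and independent of the order and of those matrices. Therefore
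$$\big|\mathbb E[\theta_k\theta_l\langle z_k^1,z_l^1\rangle]\big|\le C\lambda^{l-k}\big(\mathbb E\|z_k^1\|^2\,\mathbb E\|z_l^1\|^2\big)^{1/2}.$$
This bound also holds for $k=l$. Summing it shows that the second moment of the middle term of (11) has upper limit at most $C\alpha\mathcal E$. The triangle inequality in $L^2$ finishes the proof. ∎

### B. Convergence Theorem

**Theorem 1.** Let Assumptions 1–3 hold. Set $\gamma=2$ for a uniform network, $\gamma=4/3$ for a compensated network, and $\gamma=1$ for a fluctuating network. The following hold for all sufficiently small $\alpha$.

(a) Take $W=1$ if the network is uniform, and $W=\lceil\alpha^{-1/3}\rceil$ otherwise. Then $\mathrm{ER}(W)$ satisfies
$$\mathbb E\|\mathbf x_k-\mathbf 1x^*\|^2\le C(e^{-c\alpha k}+\alpha^\gamma).$$
Random reshuffling satisfies $\mathcal E\le C\alpha$ in all three cases.

(b) For mean estimation with $m\ge4n$ and linearly independent samples $\xi_{ij}$, every order satisfies $\mathcal E\ge c\alpha^\gamma$.

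(c) In the setting of (b), if the network is not uniform, every permutation order satisfies $\mathcal E\ge c\alpha$.

(d) If the network is fluctuating, the bound in (b) holds for $m\ge4n$ and Lebesgue-almost every choice of samples, in every dimension $p\ge1$.

The lower bound uses the rigidity of finite-valued sequences that obey a linear recurrence, an idea that goes back to Szegő's theorem on power series [13].

*Proof.* By Proposition 3(a), Proposition 2 applies with $V=vW+C$. For a uniform network it applies with $V=0$. This proves (a).

*Step 1: uniform networks.* From (1) and (4),
$$\alpha\mathbf 1^{\mathsf T}\boldsymbol\varepsilon_k=\mathbf 1^{\mathsf T}(A_k\mathbf z_k-\mathbf z_{k+1}-\alpha\mathbf z_k).$$
Linear independence gives $\|\mathbf 1^{\mathsf T}\boldsymbol\varepsilon_k\|\ge c$, so $\mathcal E\ge c\alpha^2$. The remaining lower bounds are of larger order than $\alpha^2$. By Proposition 5, it suffices to prove them for $\mathcal L$.

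*Step 2: the cost of a defect.* Call a time $k\ge d$ a *defect* if
$$\boldsymbol\delta_k:=\sum_{|t|\le d}Q_t\boldsymbol\varepsilon_{k+t}\ne0.$$
The matrix $\boldsymbol\delta_k$ has finitely many possible values, so $\|\boldsymbol\delta_k\|\ge c$ at every defect.

Condition on the order, and apply (8) to each column of the sequence $\alpha\rho^{K-1-k}\boldsymbol\varepsilon_k$, $0\le k<K$. For $d\le k<K-d$, the window sum equals $\alpha\rho^{K-1-k}(\boldsymbol\delta_k+O(\alpha))$. For small $\alpha$ and large $K$, we obtain
$$\mathbb E\|\zeta_K-\bar\zeta_K\|^2\ge c\alpha^2\,\mathbb E\,\#\{\text{defects in }[K-d-1/\alpha,\ K-d)\}.\tag{12}$$
In row $i$ of $\boldsymbol\delta_k$, the coefficient of $\xi_{ij}$ is
$$\frac1m\sum_t[Q_t]_{ii}-\sum_{t:\ \sigma_{k+t}^i=j}[Q_t]_{ii}.\tag{13}$$

*Step 3: fluctuating networks.* A window has $2d+1<m$ times, so agent $i$ omits some sample $j$ from it. For this $j$, the coefficient (13) is nonzero because $v>0$. By linear independence, every time is a defect. Thus (10) and (12) give $\mathcal L\ge c\alpha$.

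Without linear independence, each of the finitely many index patterns of a window still defines a nonzero linear form in the samples. For almost every choice of samples, none of these forms vanishes. This proves (d).

*Step 4: an interval without defects omits a sample.* Suppose that the network is compensated, and choose $i$ with $v_i(1)>0$. Let $t^*\ge0$ be the largest $t$ with $[Q_t]_{ii}\ne0$. The first sum in (13) now vanishes. If $k$ is not a defect, then (13) with $j=\sigma^i_{k+t^*}$ shows that
$$\sigma^i_{k+t^*}\in\{\sigma^i_{k+t}:-d\le t<t^*\}.$$

Suppose that $[k,k+\ell)$ contains no defect, and put $k'=k+t^*$. By induction, every sample that agent $i$ reads during $[k',k'+\ell)$ was already read during $[k-d,k')$. There are at most $2d<m$ such samples. Some sample $j$ is therefore unread throughout $[k',k'+\ell)$.

For a permutation order, this is impossible when $\ell=2m$. Every interval of length $2m$ then contains a defect, and (12) gives $\mathcal L\ge c\alpha$. Together with Step 3, this proves (c).

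*Step 5: an omitted sample causes drift.* Consider any order, and let $\ell\le1/\alpha$. In the situation of Step 4, the coefficient of $\xi_{ij}$ in $\mathbf 1^{\mathsf T}\boldsymbol\varepsilon_t$ equals $1/m$ for all $t\in[k',k'+\ell)$. Linear independence gives
$$\|\bar\zeta_{k'+\ell}-\rho^\ell\bar\zeta_{k'}\|\ge c\alpha\ell.$$
By Markov's inequality and (10),
$$\limsup_{k\to\infty}\mathbb P\big([k,k+\ell)\text{ contains no defect}\big)\le\frac{C\mathcal L}{\alpha^2\ell^2}.$$
There are two possibilities. Either $\mathcal L\ge c\alpha^2\ell^2$, or every sufficiently late interval of length $\ell$ contains a defect with probability at least $1/2$. In the second case, the expected count in (12) is at least $\frac12\lfloor1/(\alpha\ell)\rfloor$. Hence
$$\mathcal L\ge c\min\{\alpha^2\ell^2,\ \alpha/\ell\}.$$
Taking $\ell=\lceil\alpha^{-1/3}\rceil$ completes the proof of (b). ∎

**Remark 1.** Proposition 2 also covers deterministic networks. If all $B_k$ are doubly stochastic, Proposition 1(a) gives $V\le C$, so echoing attains $O(\alpha^{4/3})$ for every admissible sequence $A_k$. If the network has period $W$, the same proposition gives $V=0$, so $\mathrm{ER}(W)$ attains $O(\alpha^2)$. On the period-two networks of [11], it suffices to read each sample twice in a row.

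### C. Leading Constants

On a fluctuating network, the order cannot improve the exponent, but it can improve the constant substantially. Let $s_i^2=\frac1m\sum_j\|\xi_{ij}-\bar\xi_i\|^2$.

**Theorem 2.** Consider mean estimation under Assumptions 2 and 3, and let $\alpha\to0$.

(a) For arbitrary samples,
$$\mathcal E=\frac{\alpha}{2n\bar\eta}\sum_iq_is_i^2+o(\alpha),$$
where
$$q_i=\begin{cases}\bar\eta^2+v_i(1)&\text{for independent uniform sampling},\\[3pt] \dfrac{m\,v_i(1)-v_i(m)}{m-1}&\text{for random reshuffling},\\[6pt] v&\text{for }\mathrm{ER}(\lceil\alpha^{-1/3}\rceil).\end{cases}$$

(b) If the network is exchangeable and the samples are orthonormal, echoed reshuffling is optimal to first order:
$$\inf_\sigma\mathcal E(\alpha,\sigma)=\frac{\alpha v}{2}\sum_is_i^2+o(\alpha).$$

(c) If the network is exchangeable and $\bar A_{11},\bar B_{11}\le1/2$, then $v\le16\beta\,v_i(1)/(n-1)$.

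*Proof.* By Proposition 5, we may replace $\mathcal E$ with $\mathcal L$ in (a) and (b).

(a) Under independent sampling, the terms of $\zeta_K$ are orthogonal. Thus
$$\mathcal L=\frac{\alpha^2}{1-\rho^2}\sum_is_i^2\,\mathbb E(w_0^i)^2,$$
which gives the first case.

For $\mathrm{ER}(W)$, drop the last incomplete epoch and freeze the discount factor within each epoch. This changes $\zeta_K$ by $O(\alpha W)$, which is $o(\sqrt\alpha)$ for both values of $W$. Given the matrices, the contributions of different agents and epochs are independent and centered.

Two distinct positions of a uniform permutation hold centered samples with expected inner product $-s_i^2/(m-1)$. One epoch of agent $i$ therefore contributes the second moment
$$\frac{s_i^2}{m-1}\,\mathbb E\Big[m\sum_s(b_s^i)^2-\Big(\sum_sb_s^i\Big)^2\Big]=mWs_i^2\,\frac{m\,v_i(W)-v_i(mW)}{m-1}.$$
The squared discount factors of the epochs, multiplied by $\alpha^2$, sum to $(1+o(1))\,\alpha/(2n\bar\eta mW)$. Setting $W=1$ gives the second case, and Proposition 3(a) gives the third.

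(b) The coordinate of $\zeta_K$ along $\xi_{ij}$ involves only the weights of agent $i$. We have $S_{ii}\ge v$ by Proposition 4(c), and $\|\varepsilon_k^i\|^2=1-1/m=s_i^2$. For every order, Parseval's identity gives
$$\mathbb E\|\zeta_K-\bar\zeta_K\|^2\ge v\alpha^2\sum_{k<K}\rho^{2k}\sum_is_i^2.$$
Since $\bar\eta=1/n$, this matches the third case of (a).

(c) By symmetry, $\bar A=I-\tau_AP$ and $\bar B=I-\tau_BP$, with $\tau_A,\tau_B\ge1/2$. Put $r_k=P\phi_k-\tau_B\chi_k$. Using (3), we compute
$$\mathbb E[\chi_0-\chi_1\mid\mathcal G_1]=r_1,\qquad \mathbb E[r_0\mid\mathcal G_1]=(1-\tau_A-\tau_B)r_1-\tau_A\tau_B\chi_1.$$
The first identity gives $\mathbb E\|r_1\|^2\le\mathbb E\|P\tilde w_0\|^2\le n\,v_i(1)$. The second identity and stationarity give
$$\mathbb E\|\chi_1\|^2\le(\tau_A^{-1}+\tau_B^{-1})^2\,\mathbb E\|r_1\|^2\le16n\,v_i(1).$$
Substituting into (9) proves the claim. ∎

**Remark 2.** The first case of (a) is the counterpart, for i.i.d. networks, of the inflation factor in [11]. Its term $\bar\eta^2$ gives the error of centralized minibatch stochastic gradient descent with step-size $\alpha n\bar\eta$. As $m\to\infty$, reshuffling removes exactly this term and leaves the network term $v_i(1)$. Echoing then replaces $v_i(1)$ with $v$.

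Suppose that each agent weights itself and its neighbors equally, and that in-degrees, counting self-loops, are at most $D$. Every weight is then at most $1/2$, so an exchangeable network has $\beta\le D/2$. By (c), $v\le 8D\,v_i(1)/(n-1)$. For bounded degrees, the gain from echoing thus grows at least linearly in $n$.

## IV. A Closed-Form Example

Let $A_k=\mathbf 1p_k^{\mathsf T}$ and $B_k=p_k'\mathbf 1^{\mathsf T}$. Here $(p_k)$ and $(p_k')$ are independent i.i.d. sequences of exchangeable stochastic vectors with entries at least $a$. Put $\kappa_A=\operatorname{Var}(n[p_0]_1)$ and $\kappa_B=\operatorname{Var}(n[p'_0]_1)$. Then $\phi_k=p_k$ and $\chi_k=Pp_{k+1}$, so
$$w_k=\Big(\frac1n+p_{k+2}^{\mathsf T}Pp_k'\Big)\mathbf 1+p_{k+1}-p_{k+2},\qquad n^2v_i(W)=\frac{\kappa_A\kappa_B}{n-1}+\frac{2\kappa_A}{W}.$$
The differences $p_{k+1}-p_{k+2}$ telescope while an agent keeps its sample, and leave a random remainder whenever it switches. The optimal exponent is $2$ if $\kappa_A=0$, it is $4/3$ if $\kappa_A>0=\kappa_B$, and it is $1$ if both are positive.

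Take $n=10$, and let each vector give weight $0.15$ to a uniformly random half of the agents and $0.05$ to the others. Then $\kappa_A=\kappa_B=1/4$. Theorem 2 gives the following exact limits as $\alpha\to0$.

| Order | Error relative to centralized sampling with replacement |
|---|---|
| Independent sampling | $\frac32+\frac1{144}$ |
| Random reshuffling | $\frac12(1+\frac1m)+\frac1{144}$ |
| Echoed reshuffling | $\frac1{144}$ |

Echoing improves on reshuffling by a factor greater than $73$. For orthonormal samples, no order has a smaller limit.

## V. Conclusions

Over i.i.d. directed networks, the optimal steady-state error of SAB–TV scales as $\alpha^2$, $\alpha^{4/3}$ or $\alpha$. The fluctuations of $\phi_{k+1}^{\mathsf T}\pi_k$ decide whether any order can improve on the last of these. The intermediate exponent balances the noise caused by switching samples against the drift caused by keeping one.

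These results concern small constant step-sizes at fixed $n$ and $m$, with the error measured by its upper limit over all iterations. The lower bounds do not address averaged iterates or orders that react to the realized graphs. Those cases, and the sharp dependence on $m$, remain open.

## References

[1] D. T. A. Nguyen, D. T. Nguyen, and A. Nedić, "Distributed stochastic optimization with gradient tracking over time-varying directed networks," arXiv:2305.00629, 2023.

[2] B. Ying, K. Yuan, S. Vlaski, and A. H. Sayed, "Stochastic learning under random reshuffling with constant step-sizes," *IEEE Trans. Signal Process.*, 2019.

[3] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," *NeurIPS*, 2020.

[4] Y. Lu, W. Guo, and C. De Sa, "GraB: Finding provably better data permutations than random reshuffling," *NeurIPS*, 2022.

[5] J. Cha, J. Lee, and C. Yun, "Tighter lower bounds for shuffling SGD: Random permutations and beyond," *ICML*, 2023.

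[6] K. Huang, X. Li, A. Milzarek, S. Pu, and J. Qiu, "Distributed random reshuffling over networks," arXiv:2112.15287.

[7] K. Huang, L. Zhou, and S. Pu, "Distributed random reshuffling methods with improved convergence," arXiv:2306.12037, 2023.

[8] R. Xin and U. A. Khan, "A linear algorithm for optimization over directed graphs with geometric convergence," *IEEE Control Syst. Lett.*, 2018.

[9] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push–pull gradient methods for distributed optimization in networks," *IEEE Trans. Autom. Control*, 2021.

[10] L. Liang, G. Luo, and K. Yuan, "On the linear speedup of the Push-Pull method for decentralized optimization over digraphs," arXiv:2506.18075, 2025.

[11] F. Wang, Y. He, S. Alghunaim, and K. Yuan, "On the limits of stochastic Push-Pull over time-varying digraphs," arXiv:2610.32422, 2026.

[12] D. Choi, A. Passos, C. J. Shallue, and G. E. Dahl, "Faster neural network training with data echoing," arXiv:1907.05550, 2019.

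[13] G. Szegő, "Über Potenzreihen mit endlich vielen verschiedenen Koeffizienten," *Sitzungsber. Preuss. Akad. Wiss.*, 1922.
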